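\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\def\deq{\triangleq}
\def\Reals{\mathbb{R}}
\def\d{\mathrm{d}}
\def\E{\mathbb{E}}
\def\Id{\mathbf{I}}
\def\cE{\mathcal{E}}
\def\sR{\mathsf{R}}
\def\sH{\mathsf{H}}
\def\mmse{\mathsf{mmse}}
\def\reg{\mathsf{reg}}
\def\ereg{\overline{\mathsf{reg}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Reverse Water-Filling on the Posterior Covariance:\\ MMSE Estimation from Quantized Observations in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives two-sided nonasymptotic bounds on the cost of quantizing $n$ observations of a $p$-dimensional random vector in white Gaussian noise. (1)~For every prior with a finite second moment, and every MMSE regret not exceeding the risk of the sample mean, the minimum entropy of a quantizer is a mutual information term plus a reverse water-filling over the spectrum of the posterior covariance. The error of this formula, averaged logarithmically over any interval of noise variances of ratio $e$, is less than $6$ nats per dimension. A second version has error terms that do not involve $p$. (2)~For every log-concave prior, the minimum regret of an entropy-coded quantizer is within universal constant factors of the explicit Gaussian expression, for all $n$, all $p$, and all rates.
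\end{abstract}

\section{Introduction}

When data must be compressed before an estimate is formed, the mean-square error exceeds the minimum mean-square error (MMSE) by an amount called the \textit{MMSE regret}. The designer needs to know how many bits a given regret costs. By a theorem of Wolf and Ziv \cite{WolZiv}, this is the cost of compressing the regression function $\eta(X)=\E[Y|X]$ of the target $Y$ on the data $X$. In the jointly Gaussian case, studied by Curry \cite{Cur}, $\eta$ is linear and the rate-distortion function follows from reverse water-filling. For other priors, $\eta(X)$ may lie close to a curved set whose apparent dimension changes with both location and scale.

Lee, Raginsky, and Moulin \cite{LRM} took up the nonasymptotic form of this question. They treated a scalar target with conditionally i.i.d.\ observations. For a $p$-dimensional target and a $k$-ary quantizer, they bounded the regret by a model-dependent multiple of $k^{-2/p}\log k$ under a subgaussian assumption, and remarked that an intrinsic dimension should take the place of $p$. Our aim is to identify that dimension and the rate that goes with it when the noise is Gaussian.

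The general bounds known for this model are of Shannon's type. They are due to Eswaran and Gastpar \cite{EswGas} and to Atalik, K\"ose, and Gastpar \cite{AKG}, and are surveyed in \cite{GasSul}. The lower bounds involve entropy powers and the upper bounds involve variances, so the gap between them is unbounded even for $p=1$. High-resolution theory \cite{LinZam} gives a formula involving the log-determinant of $\nabla\eta$, but only for a fixed model in the limit of vanishing regret. Additive-noise test channels are within a constant per dimension of optimal for any source \cite{Ziv,ZamFed}, which leaves the problem of evaluating their rate. Among directly observed sources, Gaussian mixtures are described by componentwise water-filling plus the cost of a label \cite{Prism,WanGun}, and log-concave sources have been compared with Gaussian ones in \cite{MarKos}.

We obtain two-sided bounds in two settings:
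\begin{itemize}
\item \textit{An arbitrary prior with a finite second moment.} At resolutions finer than the noise level, the required entropy is a mutual information term plus a reverse water-filling over the random spectrum of $\Cov(Y|X)$. The converse holds within $2p$ nats at every noise level. Achievability holds within $6p$ nats on average over any interval of noise variances of ratio $e$ (Theorem~\ref{thm:gap}). Theorem~\ref{thm:free} replaces $p$ by an intrinsic dimension and an explicit derivative term. We assume nothing about a density, the support, or concentration.
\item \textit{A log-concave prior.} The regret of the best entropy-coded quantizer is determined by the prior covariance up to universal constant factors, for every dimension, sample size, and rate (Theorem~\ref{thm:lc}). The same holds for $k$-ary quantizers when either the water level or the smallest prior variance is at least the noise variance of the sample mean.
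\end{itemize}

The main step is to show that the mutual information between $X$ and a noisy copy of $\eta(X)$ is given by the log-determinant of the linearized problem, up to an error measuring how fast $\nabla\eta$ varies. Both directions follow from one weighted van Trees inequality. The error is then recognized as part of the rate at which the posterior covariance shrinks when more data arrive. Since the covariance can shrink only so much, the error cannot be large at many noise levels.

\noindent{\bf Notation.} Logarithms are natural and $\log_+=\max\{\log,0\}$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\Id$ for the identity matrix, and $\preceq$ for the semidefinite order. Entropy, differential entropy, and mutual information are $H$, $h$, and $I$, and $\mmse(V|U)\deq\E\|V-\E[V|U]\|^2$. The vectors $W,W',G$ are standard Gaussian, each independent of everything introduced before it. The constants $c,C>0$ and those implied by $\lesssim$, $\asymp$, and $O(\cdot)$ are \textit{universal}: they depend on no parameter of the problem.

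\section{Performance criteria and preliminary results}

Let $Y\in\Reals^p$ satisfy $\E\|Y\|^2<\infty$. We are given $n$ observations of $Y$, corrupted by independent $N(0,\sigma^2\Id)$ noise vectors. With $t\deq n/\sigma^2$, the normalized sample mean
\[
X=\sqrt t\,Y+W
\]
is a sufficient statistic. A \textit{message} is a random variable $M$ such that $Y\to X\to M$ is a Markov chain. Any function of the raw observations is a message. By \cite{WolZiv},
\[
\mmse(Y|M)=\mmse(Y|X)+\reg(M),\qquad \reg(M)\deq\mmse(\eta(X)|M).
\]
A \textit{quantizer} is a Borel map $q$ from $\Reals^p$ to a countable set. We consider
\begin{align*}
\sR(D)&\deq\inf\{I(X;M):\reg(M)\le D\}, &
\sH(D)&\deq\inf\{H(q(X)):\reg(q(X))\le D\},\\
\ereg(R)&\deq\inf\{\reg(q(X)):H(q(X))\le R\}, &
\reg_k&\deq\inf\{\reg(q(X)): q\text{ takes at most $k$ values}\}.
\end{align*}
Here $\sR$ is Shannon's remote rate-distortion function, parametrized by the regret. The functions $\sH$ and $\ereg$ describe one-shot entropy-coded quantization, and $\reg_k$ is the quantity studied in \cite{LRM}. Clearly $\sR\le\sH$ and $\ereg(\log k)\le\reg_k$.

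Let
\[
A=A(X)\deq t\Cov(Y|X)
\]
be the posterior covariance in units of the noise variance. Note that $\E\tr A\le p$. Replacing $Y$ by $\sqrt t\,Y$ reduces the model to the case $t=1$. This leaves $A$ unchanged and multiplies all regrets by $t$. For $t=1$, the density $f$ of $X$ satisfies the identities of Tweedie and of Hatsell and Nolte \cite{HatNol},
\begin{align}\label{eq:tweedie}
-\nabla\log f(x)=x-\eta(x),\qquad \nabla\eta(x)=A(x).
\end{align}
The derivatives of $A$ are the higher cumulants of the posterior. Since $Y=X-W$, the entries of $x-\eta(x)$, of $A(x)$, and of the derivatives of $A(x)$ are polynomials in the conditional moments of $W$. By Jensen's inequality they have moments of all orders, bounded uniformly over priors on $\Reals^p$. With a smooth cutoff, this justifies the integrations by parts below.

For $t=1$ and $s>0$, define the test channel
\[
U_s\deq s\,\eta(X)+G,\qquad I_s\deq I(X;U_s),\qquad D_s\deq\reg(U_s).
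\]
The function $D_s$ is nonincreasing, and the I-MMSE relation \cite{GSV} gives $\d I_s/\d s=sD_s$. The next result reduces quantization to the evaluation of $I_s$. Its first part is standard. The second is a Vitali covering argument, in the spirit of the $\epsilon$-entropy bounds of \cite{PosRod}.

\begin{proposition}\label{prop:oneshot}
Let $t=1$ and $s>0$. Every message satisfies
\begin{align}\label{eq:converse}
I_s\le I(X;M)+\tfrac12 s^2\reg(M).
\end{align}
Moreover, there is a quantizer with $H(q(X))\le I_s+10s^2D_s+6$ and $s^2\reg(q(X))\le 40s^2D_s+24$.
\end{proposition}

\begin{IEEEproof}
We have $I_s\le I(X;M)+I(X;U_s|M)$. The Gaussian maximum-entropy bound shows that the last term is at most $s^2\reg(M)/2$.

Let $\mu$ be the law of $V=s\eta(X)$. For an integer $j\ge1$, let $\mu_j(v)$ be the mass of the closed ball of radius $\sqrt j$ about $v$. For each $j$, choose centers one at a time. Among the points of the support at distance more than $2\sqrt j$ from all earlier centers, pick one at which $\mu_j$ is at least half its supremum over those points. The balls about the centers are disjoint, so their masses sum to at most $1$. It follows that every $v$ in the support is within $2\sqrt j$ of some center. The first such center $c_j(v)$ satisfies $\mu_j(c_j(v))\ge\mu_j(v)/2$. The lengths $\ell(j,c)=j\log2-\log\mu_j(c)$ satisfy Kraft's inequality.

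Put $\pi(v)=\int e^{-5\|v-v'\|^2}\mu(\d v')$. Since $\pi(v)\le\sum_je^{-5(j-1)}\mu_j(v)$, there is a least $j=j(v)$ with $e^{-5(j-1)}\mu_j(v)\ge2^{-j}\pi(v)$. Let $q$ output $(j,c_j(v))$ for this $j$. Then
\[
\ell(j,c_j(v))\le-\log\pi(v)+(2j+1)\log2-5(j-1)\le-\log\pi(v)+6-3j .
\]
Let $V'$ be a conditionally independent copy of $V$ given $U_s$. The Gibbs variational principle gives
\[
-\E\log\pi(V)\le I(V;V')+5\,\E\|V-V'\|^2\le I_s+10s^2D_s.
\]
Hence $H(q(X))+3\E j(V)\le I_s+10s^2D_s+6$, while $s^2\reg(q(X))\le4\E j(V)$. By \eqref{eq:converse}, $H(q(X))\ge I_s-2\E j(V)$. Therefore $\E j(V)\le10s^2D_s+6$, and both claims follow.
\end{IEEEproof}

\section{The case of an arbitrary prior}

Fix a resolution $s\ge1$ and let $\theta\deq1/(ts^2)$ be the \textit{water level}. The regret $p\theta$ then ranges over all positive values up to the risk $p\sigma^2/n$ of the sample mean. Write $\alpha_i$ for the eigenvalues of $A$, and $\beta_i=s\alpha_i$ for those of $B\deq sA$. Our formula for the rate is
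\begin{align}\label{eq:Phi}
\Phi(t,s)\deq I(Y;X)-\frac12\E\tr A+\frac12\E\log\det(\Id+s^2A^2).
\end{align}
The error terms are expressed through
\[
\Psi\deq\E\sum_i\log(1+\beta_i),\qquad d_1\deq\E\sum_i\frac{\beta_i}{1+\beta_i},\qquad d_2\deq\E\sum_i\frac{\beta_i^2}{1+\beta_i^2},
\]
regarded as functions of $(t,s)$ for a fixed prior, and through the derivatives
\[
\Delta\deq(s\partial_s-t\partial_t)\Psi,\qquad \delta\deq(s\partial_s-t\partial_t)d_1 .
\]
Lemma~\ref{lem:heat} below shows that $\Delta$ and $\delta$ exist and are nonnegative.

\begin{theorem}\label{thm:gap}
For every prior with a finite second moment, every $t>0$, and every $s\ge1$,
\begin{align}\label{eq:gap}
\Phi-2p\;\le\;\sR(p\theta)\;\le\;\sH(p\theta)\;\le\;\Phi+2p+3\delta .
\end{align}
Moreover, for every $t_0>0$,
\begin{align}\label{eq:avg}
\int_{t_0}^{et_0}\delta(t,s)\,\frac{\d t}{t}\le\frac{5p}{4}.
\end{align}
In particular, the upper bound in \eqref{eq:gap} exceeds $\Phi$ by less than $6p$ on logarithmic average over $[t_0,et_0]$.
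\end{theorem}

\begin{theorem}\label{thm:free}
Under the same assumptions, let $N\deq1+d_2+\Delta$. Every message satisfies
\begin{align}\label{eq:free_lower}
I(X;M)\ge\Phi-3\Delta-\frac{\reg(M)}{2\theta},
\end{align}
and there is a quantizer with
\begin{align}\label{eq:free_upper}
H(q(X))\le\Phi+CN,\qquad \reg(q(X))\le C\theta N .
\end{align}
Thus $\sR(C\theta N)$ and $\sH(C\theta N)$ both equal $\Phi+O(N)$. Moreover, for every $t_1>0$,
\begin{align}\label{eq:sumrule}
\int_0^{t_1}\Delta(t,s)\,\frac{\d t}{t}\le\int_0^{t_1}d_1(t,s)\,\frac{\d t}{t}.
\end{align}
\end{theorem}

\begin{remark}
The first two terms of \eqref{eq:Phi} do not depend on the resolution. The third is within $d_2$ of $\E\sum_i\log_+\beta_i$, which is the expected reverse water-filling rate, at level $\theta$, for the covariance matrix $t\Cov(Y|X)^2$. We have $s\partial_s\Phi=d_2\le2d_1$. The intrinsic dimension that governs the formula is therefore $d_2$, a soft count of the eigenvalues of $A$ above $1/s$. It depends on both the sample size and the resolution.
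\end{remark}

\begin{remark}
The inequalities \eqref{eq:gap}, \eqref{eq:free_lower}, and \eqref{eq:free_upper} hold at each $t$. For a general prior, however, we control $\delta$ and $\Delta$ only through the averages \eqref{eq:avg} and \eqref{eq:sumrule}. We do not know whether $\sR(p\theta)\le\Phi+Cp$ at every individual noise level.
\end{remark}

We begin by computing $\Delta$ and $\delta$. Let $(\partial_lB)_{ij}$ be the entries of $\partial B/\partial x_l$ in an orthonormal eigenbasis of $B$, and put $\Gamma_{ij}\deq\sum_l(\partial_lB)_{ij}^2$. Define
\[
\Delta_1\deq\E\sum_i\frac{\alpha_i\beta_i}{1+\beta_i},\qquad
\Delta_2\deq\frac12\E\sum_{i,j}\frac{\Gamma_{ij}}{(1+\beta_i)(1+\beta_j)},\qquad
\cE\deq\E\sum_{i,j}\frac{\Gamma_{ij}}{(1+\beta_i)^2(1+\beta_j)}.
\]
Since $\Gamma_{ij}$ is symmetric and proportional to $s^2$,
\begin{align}\label{eq:E}
\cE=s\partial_s\Delta_2,\qquad \cE\le2\Delta_2 .
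\end{align}

\begin{lemma}\label{lem:heat}
We have $\Delta=\Delta_1+\Delta_2$ and $\delta=\E\sum_i\alpha_i\beta_i(1+\beta_i)^{-2}+\cE$.
\end{lemma}

\begin{IEEEproof}
Realize all values of $t$ together by observing $tY$ plus a Brownian motion. The posterior then follows Eldan's stochastic localization \cite{Eld}; see \cite{ElAMon} for this interpretation and for the use of averaging over $t$ to control posterior fluctuations. Its covariance $\Sigma_t$ obeys the filtering equation
\begin{align}\label{eq:sl}
\d\Sigma_t=\sum_l\Theta_{t,l}\,\d\omega_{t,l}-\Sigma_t^2\,\d t .
\end{align}
Here $\omega$ is a Brownian motion and $(\Theta_{t,l})_{ij}$ are the third central moments of the posterior. For fixed $\gamma>0$, put $Q=(\Id+\gamma\Sigma_t)^{-1}$. It\^o's formula gives
\begin{align*}
-\frac{\d}{\d t}\E\log\det(\Id+\gamma\Sigma_t)&=\gamma\,\E\tr(Q\Sigma_t^2)+\frac{\gamma^2}{2}\sum_l\E\tr(Q\Theta_{t,l}Q\Theta_{t,l}),\\
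-\frac{\d}{\d t}\E\tr(\Id-Q)&=\gamma\,\E\tr(Q^2\Sigma_t^2)+\gamma^2\sum_l\E\tr(Q^2\Theta_{t,l}Q\Theta_{t,l}).
\end{align*}
The moment bounds after \eqref{eq:tweedie} show that, on compact subintervals of $(0,\infty)$, the stochastic integrals are martingales and the right sides are continuous. The operator $s\partial_s-t\partial_t$ annihilates $\gamma=st$. Hence $\Delta$ and $\delta$ are $t$ times the two expressions above at $\gamma=st$. Substituting $A=t\Sigma_t$ and $\partial_lA=t^{3/2}\Theta_{t,l}$ completes the proof.
\end{IEEEproof}

The expressions in Lemma~\ref{lem:heat} are unchanged by the reduction to $t=1$, which we now make. For $\rho\ge1$, let $Z_\rho\deq\sqrt{\rho-1}\,X+W'$. The next lemma is a weighted van Trees inequality of the kind introduced by Bobrovsky, Mayer-Wolf, and Zakai \cite{BMZ}, with a function of the posterior covariance as the weight. We write $\phi[\beta,\beta']$ for the divided difference of $\phi$, which equals $\phi'(\beta)$ when $\beta=\beta'$.

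\begin{lemma}\label{lem:vt}
Let $\phi$ be a rational function bounded on $\Reals$, let $K=\phi(B)$, and let $V$ be either $X$ or $s\eta(X)$, so that $\nabla V$ is $\Id$ or $B$. Then
\begin{align}\label{eq:vt}
\mmse(V|U_s,Z_\rho)\ge2\,\E\tr(K\nabla V)-\E\tr\big[K^2(\rho\Id-A+B^2)\big]-\E\sum_{i,j}\phi[\beta_i,\beta_j]^2\,\Gamma_{ij}.
\end{align}
\end{lemma}

\begin{IEEEproof}
For a vector field $v$, put $v^\flat=\langle v,x-\eta\rangle-\dv v$. By \eqref{eq:tweedie}, $\E[g\,v^\flat]=\E\langle\nabla g,v\rangle$ for smooth functions $g$ of $X$ with the requisite integrability. Differentiation gives
\[
\langle\nabla v^\flat,v\rangle=v^\top(\Id-A)v+\big((v\cdot\nabla)v\big)^\flat+\sum_{i,l}\partial_iv_l\,\partial_lv_i .
\]
The middle term has mean zero, so
\begin{align}\label{eq:bochner}
\E(v^\flat)^2\le\E\,v^\top(\Id-A)v+\E\|\nabla v\|_F^2 .
\end{align}
Let $K_1,\dots,K_p$ be the columns of $K$, and define $\xi\in\Reals^p$ by
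\[
\xi_j=K_j^\flat-\big\langle K_j,\;BG+\sqrt{\rho-1}\,W'\big\rangle .
\]
For a smooth test function $g(x,u,z)$, integrate by parts in $X$, $G$, and $W'$. The derivatives in $u$ and $z$ cancel, leaving
\[
\E[g(X,U_s,Z_\rho)\,\xi_j]=\E\langle\nabla_xg,K_j\rangle .
\]
Thus $\E[\xi|U_s,Z_\rho]=0$ and $\E\langle V,\xi\rangle=\E\tr(K\nabla V)$. Expanding $\E\|V-\E[V|U_s,Z_\rho]-\xi\|^2\ge0$, we obtain
\[
\mmse(V|U_s,Z_\rho)\ge2\,\E\tr(K\nabla V)-\E\|\xi\|^2 .
\]
By independence and \eqref{eq:bochner},
\[
\E\|\xi\|^2\le\E\tr[K^2(\rho\Id-A+B^2)]+\sum_l\E\|\partial_lK\|_F^2 .
\]
Finally, $(\partial_lK)_{ij}=\phi[\beta_i,\beta_j](\partial_lB)_{ij}$ in an eigenbasis of $B$.
\end{IEEEproof}

We can now evaluate the rate of the test channel.

\begin{proposition}\label{prop:main}
For $t=1$ and $s\ge1$,
\begin{align}
\Phi-3\Delta\;\le\;I_s\;&\le\;\Phi+\min\{6\Delta,\ p/2+3\delta\},\label{eq:Is}\\
s^2D_s\;&\ge\;2\gamma d_2-\gamma^2(d_2+3\cE)\qquad\text{for all }\gamma>0.\label{eq:Ds}
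\end{align}
\end{proposition}

\begin{IEEEproof}
\textit{Upper bound.} Take $V=X$ and $\phi(\beta)=1/(\rho+\beta^2)$ in Lemma~\ref{lem:vt}. For $\beta,\beta'\ge0$ we have
\[
\rho(\beta+\beta')^2\le(\rho+\beta^2)(\rho+\beta'^2),\qquad \rho+\beta^2\ge\tfrac12(1+\beta)^2,\qquad \rho+\beta'^2\ge\sqrt{\rho/2}\,(1+\beta').
\]
Consequently,
\[
\phi[\beta,\beta']^2=\frac{(\beta+\beta')^2}{(\rho+\beta^2)^2(\rho+\beta'^2)^2}\le\frac{3\rho^{-3/2}}{(1+\beta)^2(1+\beta')},
\]
and \eqref{eq:vt} gives
\begin{align}\label{eq:condmmse}
\mmse(X|U_s,Z_\rho)\ge\E\sum_i\left[\frac1{\rho+\beta_i^2}+\frac{\alpha_i}{(\rho+\beta_i^2)^2}\right]-3\rho^{-3/2}\cE .
\end{align}
Given $(Y,Z_\rho)$, the vector $X$ is Gaussian with mean $(Y+\sqrt{\rho-1}\,Z_\rho)/\rho$ and covariance $\Id/\rho$. Hence
\[
\mmse(X|Z_\rho)=p/\rho+\mmse(Y|Z_\rho)/\rho^2 .
\]
Since $Z_\rho$ is an observation of $Y$ with signal-to-noise ratio $1-1/\rho$, the I-MMSE relation gives
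\[
\int_1^\infty\mmse(Y|Z_\rho)\,\rho^{-2}\,\d\rho=2I(Y;X).
\]
We also have $I(Z_\rho;U_s)=I(X;Z_\rho)-I(X;Z_\rho|U_s)$, and $I_s\le\liminf_{\rho\to\infty}I(Z_\rho;U_s)$ by lower semicontinuity. Applying the I-MMSE relation to both terms and inserting \eqref{eq:condmmse}, we get
\begin{align*}
I_s&\le\frac12\int_1^\infty\big[\mmse(X|Z_\rho)-\mmse(X|U_s,Z_\rho)\big]\d\rho\\
&\le I(Y;X)+\frac12\E\sum_i\left[\log(1+\beta_i^2)-\frac{\alpha_i}{1+\beta_i^2}\right]+3\cE
=\Phi+\frac12\E\sum_i\frac{\alpha_i\beta_i^2}{1+\beta_i^2}+3\cE .
\end{align*}
The middle term on the right is at most $\min\{\Delta_1,p/2\}$, and $\cE\le\min\{2\Delta_2,\delta\}$. This proves the upper bound in \eqref{eq:Is}.

\textit{Lower bound.} Take $V=s\eta(X)$, $\rho=1$, and $\phi(\beta)=\gamma\beta/(1+\beta^2)$. Then
\[
\phi[\beta,\beta']^2=\frac{\gamma^2(1-\beta\beta')^2}{(1+\beta^2)^2(1+\beta'^2)^2}\le\frac{\gamma^2}{(1+\beta^2)(1+\beta'^2)}\le\frac{3\gamma^2}{(1+\beta)^2(1+\beta')}.
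\]
Since $A\succeq0$, \eqref{eq:vt} yields \eqref{eq:Ds}. Set $\gamma=1$ and integrate with respect to $\d s/s$, using \eqref{eq:E}:
\begin{align}\label{eq:increment}
I_s-I_1\ge\frac12\E\log\det(\Id+s^2A^2)-\frac12\E\log\det(\Id+A^2)-3\Delta_2 .
\end{align}
Here $\frac12\E\log\det(\Id+A^2)\le\Delta_1$, because $\frac12\log(1+\alpha^2)\le\alpha^2/(1+\alpha)$ and $s\ge1$.

It remains to bound $I_1$. The density of $U_1$ has the form $\exp(\Lambda(u)-\|u\|^2/2)$ with $\Lambda$ convex. Bound entropy by cross-entropy, and apply Jensen's inequality conditionally on $(X,G)$:
\[
h(Y+G)\le\tfrac12\E\|Y+G\|^2-\E\Lambda(Y+G)\le\tfrac12\E\|U_1\|^2+\tfrac12\E\tr A-\E\Lambda(U_1)=h(U_1)+\tfrac12\E\tr A .
\]
Thus $I_1\ge I(Y;X)-\frac12\E\tr A$. With \eqref{eq:increment}, this gives $I_s\ge\Phi-\Delta_1-3\Delta_2\ge\Phi-3\Delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gap}]
Inequality \eqref{eq:avg} follows from the definition of $\delta$, since $s\partial_sd_1=\E\sum_i\beta_i(1+\beta_i)^{-2}\le p/4$ and $0\le d_1\le p$. For \eqref{eq:gap} we may take $t=1$.

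Let $q$ round each coordinate of $s\eta(X)/2$ to the nearest integer. Its regret is at most $p/s^2$. Each coordinate satisfies $\E(q_i-U_{s,i}/2)^2\le1/2$. Adding an independent uniform variable on $[-\frac12,\frac12]$ to $q_i$ and using the maximum-entropy bound, we find
\[
H(q_i|U_s)\le\tfrac12\log\big(2\pi e(\tfrac12+\tfrac1{12})\big)<\tfrac32 .
\]
Hence $H(q(X))\le I_s+3p/2$, and \eqref{eq:Is} gives the upper bound.

For the converse, we apply the change of variables of \cite{AKG} to the Minty map \cite{Min} $x\mapsto x+s\eta(x)$ in place of $\eta$. This map is the gradient of a strongly convex function, so it is a diffeomorphism. Therefore $V=X+s\eta(X)$ has
\[
h(V)=h(X)+\Psi=\tfrac p2\log(2\pi e)+I(Y;X)+\Psi .
\]
Suppose $\reg(M)\le p/s^2$. The vector
\[
V-(s+1)\E[Y|M]=\E[W|X]+(s+1)\big(\eta(X)-\E[Y|M]\big)
\]
has second moment at most $9p$. So $h(V|M)\le\frac p2\log(18\pi e)$, and $I(X;M)\ge I(Y;X)+\Psi-p\log3\ge\Phi-2p$.
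\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:free}]
We have $\Delta=d_1-t\partial_t\Psi$ and $0\le\Psi\le st\tr\Cov(Y)$, which gives \eqref{eq:sumrule}. Now take $t=1$. Inequality \eqref{eq:free_lower} follows from \eqref{eq:converse} and \eqref{eq:Is}. Multiplying $s$ by $u\ge1$ multiplies $d_2$ and $\Delta$ by at most $u^2$. Since $s\partial_s\Phi=d_2$, \eqref{eq:Is} gives $I_{2s}\le\Phi+\frac32d_2+24\Delta$, where the right side is evaluated at $s$. Therefore
\[
\tfrac32s^2D_{2s}\le\int_s^{2s}uD_u\,\d u=I_{2s}-I_s\le\tfrac32d_2+27\Delta .
\]
Proposition~\ref{prop:oneshot} at resolution $2s$ now yields \eqref{eq:free_upper}.
\end{IEEEproof}

\section{A closed-form bound for log-concave priors}

Suppose now that $Y$ has a log-concave density. Examples are the Laplace prior and the uniform prior on any convex body. Let $\lambda_1\ge\dots\ge\lambda_p>0$ be the eigenvalues of $\Cov(Y)$. For any $\theta>0$, put
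\[
b_i\deq\frac{n\lambda_i^2}{\sigma^2+n\lambda_i},\qquad
R^*(\theta)\deq\frac12\sum_i\log_+\frac{b_i}{\theta},\qquad
D^*(\theta)\deq\sum_i\min\{b_i,\theta\}.
\]
The pair $(R^*,D^*)$ traces the rate-regret curve $\sR$ of the Gaussian prior with the same covariance. As $\theta$ varies, $R^*$ takes every nonnegative value.

\begin{theorem}\label{thm:lc}
There are universal constants $c,C>0$ such that, for every log-concave prior and all $p$, $n$, $\sigma$, and $\theta>0$,
\begin{align}\label{eq:lc}
c\,D^*(\theta)\le\ereg\big(R^*(\theta)\big)\le C\,D^*(\theta).
\end{align}
The lower bound holds for every message with $I(X;M)\le R^*(\theta)$. If $\log k=R^*(\theta)$, then $\reg_k\ge cD^*(\theta)$. If in addition $\max\{\theta,\lambda_p\}\ge\sigma^2/n$, then $\reg_k\le CD^*(\theta)$.
\end{theorem}

\begin{remark}
The upper bound in \eqref{eq:lc} does not follow from the covariance of $\eta(X)$. Let $t=1$ and $Y=(V_1,\epsilon V_2)$, where $V$ is uniform on the triangle with vertices $(\pm1,0)$ and $(0,1)$, and $\epsilon$ is small. Then $b_2\asymp\epsilon^4$. But $\Cov(\eta(X))$ is diagonal by symmetry, and its second entry is of order $\epsilon^2$ because $\E[V_2|X_1]$ is not constant. At high rates $R$, water-filling on $\Cov(\eta(X))$ gives regret of order $\epsilon e^{-R}$, whereas the true order is $\epsilon^2e^{-R}$.
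\end{remark}

\begin{remark}
If $n\ge\sigma^2/\lambda_p$, the theorem determines the order of $\reg_k$ for every $k$. When $\max\{\theta,\lambda_p\}<\sigma^2/n$, our upper bound uses entropy coding, and we have not proved it for $k$-ary quantizers.
\end{remark}

The proof uses three known facts about a centered log-concave vector $V\in\Reals^m$ with nonsingular covariance $\Sigma$.
\begin{enumerate}
\item[(F.1)] $h(V)\ge\frac12\log\det(2\pi e\Sigma)-Cm$. This is the slicing theorem of Klartag and Lehec \cite{KlaLeh}, in the entropic form of \cite{BobMad}.
\item[(F.2)] If $\Sigma=\Id$, then $\|\E[\langle V,u\rangle VV^\top]\|_F^2\le8\|u\|^2$ for all $u$. This is due to Letwin \cite[Thm.~1.2 and proof of Thm.~1.1]{Let}.
\item[(F.3)] Suppose the density is smooth on a bounded convex support, in the sense of \cite[Sec.~2.1]{Let}. Then there is a matrix field $\tau$ with $\E[Vg(V)]=\E[\tau(V)\nabla g(V)]$ for smooth $g$, and $\E\|\tau(V)\|_F^2\le2\tr\Sigma^2$. Here $\tau$ is Fathi's Stein kernel \cite{Fat}, and the bound is \cite[Thm.~2.5]{Let} applied to $\Sigma^{-1/2}V$ with the matrix $\Sigma$.
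\end{enumerate}
As in \cite{LNP}, (F.3) and Gaussian integration by parts give $\E[V|\sqrt uV+W]=\sqrt u\,\E[\tau(V)W|\sqrt uV+W]$. Therefore
\begin{align}\label{eq:stein}
\E\big\|\E[V|\sqrt u\,V+W]\big\|^2\le2u\tr\Sigma^2 .
\end{align}
This extends to all centered log-concave $V$ by approximation, because the MMSE is continuous in the quadratic Wasserstein distance \cite{WuVer}.

We first show that log-concave inputs nearly attain the Gaussian mutual information. It is essential that the error be quadratic in the small eigenvalues.

\begin{lemma}\label{lem:mi}
There is a universal constant $C_0$ such that every log-concave $V$ with covariance eigenvalues $\mu_i$ satisfies
\[
I(V;V+W)\ge\sum_i\Big[\tfrac12\log(1+\mu_i)-C_0\min\{1,\mu_i^2\}\Big].
\]
\end{lemma}

\begin{IEEEproof}
Center $V$, diagonalize its covariance, and discard coordinates of zero variance. Let $S=\{i:\mu_i>1\}$, let $T$ be its complement, and put $m=|S|$, $\kappa=\sum_{i\in T}\mu_i^2$, and $Z=V+W$. Write $\Sigma_1=\Cov(V|Z_T)$. We use the chain rule, the inequality $h(Z_S|Z_T)\ge h(V_S|Z_T)$, and (F.1) for the conditional law of $V_S$. They give
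\begin{align}\label{eq:split}
I(V;Z)\ge I(V_T;Z_T)+\tfrac12\E\log\det(\Sigma_1)_{SS}-Cm .
\end{align}
By \eqref{eq:stein} and the I-MMSE relation, $I(V_T;Z_T)\ge\frac12\sum_{i\in T}\mu_i-\kappa/2$.

To bound the determinant, observe $uV_T$ plus a Brownian motion for $0\le u\le1$. Let $\Sigma=\Sigma_u$ be the posterior covariance of $V$, and let $P$ be the projection onto the coordinates in $T$. The analogue of \eqref{eq:sl} is
\[
\d\Sigma=\sum_{l\in T}\Theta_l\,\d\omega_l-\Sigma P\Sigma\,\d u .
\]
Taking the trace of the $TT$ block and using \eqref{eq:stein}, we get
\begin{align}\label{eq:TT}
\int_0^1\E\|\Sigma_{TT}\|_F^2\,\d u=\E\|\E[V_T|Z_T]\|^2\le2\kappa .
\end{align}
The drift of $\log\det\Sigma_{SS}$ is $-F_1-F_2/2$, where
\[
F_1=\tr\big(\Sigma_{TS}\Sigma_{SS}^{-1}\Sigma_{ST}\big),\qquad
F_2=\sum_{l\in T}\big\|\Sigma_{SS}^{-1/2}(\Theta_l)_{SS}\Sigma_{SS}^{-1/2}\big\|_F^2 .
\]
The matrix in $F_1$ is positive semidefinite, has rank at most $m$, and is dominated by $\Sigma_{TT}$. So $F_1\le\sqrt m\|\Sigma_{TT}\|_F$.

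For $F_2$, write $\E_u$ for the posterior expectation. The vector $\zeta=\Sigma^{-1/2}(V-\E_uV)$ is log-concave with identity covariance. The vector $\zeta'=\Sigma_{SS}^{-1/2}(V_S-\E_uV_S)$ consists of $m$ orthonormal coordinates of $\zeta$. Define $\Omega\succeq0$ by
\[
v^\top\Omega v=\big\|\E_u[\langle\zeta,v\rangle\zeta'\zeta'^\top]\big\|_F^2 .
\]
By (F.2), $\Omega\preceq8\Id$ and $\tr\Omega=\sum_{i\le m}\|\E_u[\zeta_i'\zeta'\zeta^\top]\|_F^2\le8m$. Thus $\|\Omega\|_F\le8\sqrt m$, and
\[
F_2=\tr\big(\Omega\,\Sigma^{1/2}P\Sigma^{1/2}\big)\le8\sqrt m\,\|\Sigma_{TT}\|_F .
\]
The quadratic variation of $\log\det\Sigma_{SS}$ grows at rate at most $mF_2$, so its martingale part has mean zero. With \eqref{eq:TT}, this gives
\[
\E\log\det(\Sigma_1)_{SS}\ge\sum_{i\in S}\log\mu_i-5\sqrt{2m\kappa}.
\]
Substituting into \eqref{eq:split}, we obtain $I(V;Z)\ge\frac12\sum_i\log(1+\mu_i)-C_0(m+\kappa)$.
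\end{IEEEproof}

We will also need an elementary fact. Let $C_1=8C_0+1$. There is a universal $L$ such that, for every $y>0$, some $x\in(0,Ly]$ satisfies
\begin{align}\label{eq:scalar}
\tfrac12\log(1+x)-C_1\min\{1,x^2\}\ge\tfrac12\log_+y+C_1\min\{1,y\}.
\end{align}
Indeed, put $y_0=(10C_1)^{-2}$ and $L=e^{4C_1}/y_0$. Take $x=4C_1y$ if $y\le y_0$, and $x=Ly$ otherwise.

From now on $t=1$, and $Y$ is centered with diagonal covariance. Put
\[
a_i\deq\frac{\lambda_i}{1+\lambda_i},\qquad A^*\deq\diag(a_i),\qquad \nu(s)\deq\sum_i\min\{1,s^2b_i\}=s^2D^*(s^{-2}).
\]
Then $a_i+b_i=\lambda_i$ and $a_i^2\le b_i\le\lambda_i^2$. Comparison with the best linear estimator gives $\E A\preceq A^*$.

\begin{lemma}\label{lem:spec}
We have $\tr(A^*-\E A)\lesssim\nu(1)$. For every $s\ge1$,
\[
\Phi=R^*(s^{-2})+O(\nu(s)),\qquad d_2\asymp\nu(s),\qquad \Delta\le6d_2,\qquad\cE\le8d_2 .
\]
\end{lemma}

\begin{IEEEproof}
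\textit{The error terms.} The Brascamp--Lieb inequality \cite{BraLie} gives $A\preceq\Id$. Hence $\alpha_i\le\min\{1,\beta_i\}$, and $\Delta_1\le2d_2$. Let $\zeta=A^{-1/2}(Y-\eta(X))$, written in an eigenbasis of $A$. Then $\Gamma_{ij}=\beta_i\beta_j\sum_l\alpha_l\,\E[\zeta_i\zeta_j\zeta_l|X]^2$. By symmetry in $i,j$ and (F.2),
\[
2\Delta_2\le\E\sum_i\frac{\beta_i^2}{(1+\beta_i)^2}\sum_{j,l}\E[\zeta_i\zeta_j\zeta_l|X]^2\le8d_2 .
\]
With \eqref{eq:E}, this proves the last two claims.

\textit{The main term.} For $w\in(0,\infty)^p$, let $X'=\diag(w)^{1/2}Y+W'$ be an additional observation. The pair $(X,X')$ is equivalent to a single observation with gains $1+w_i$. Apply Lemma~\ref{lem:mi} to it, and subtract $I(Y;X)\le\frac12\sum_i\log(1+\lambda_i)$. Since $\min\{1,(1+w_i)\lambda_i\}\le2a_i+2\min\{1,w_ia_i\}$, we get
\begin{align}\label{eq:extra}
I(Y;X'|X)\ge\sum_i\Big[\tfrac12\log(1+w_ia_i)-8C_0\min\{1,w_i^2a_i^2\}-8C_0a_i^2\Big].
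\end{align}
Take $w_i=s$. The Gaussian upper bound and concavity give
\[
2I(Y;X'|X)\le\Psi(s)\le\log\det(\Id+s\E A)\le\log\det(\Id+sA^*).
\]
By \eqref{eq:extra}, these four quantities agree up to $O(\nu(s))$. At $s=1$, concavity shows that the gap in the last inequality is at least $\frac12\tr(A^*-\E A)$. This proves the first claim.

Let $g(\beta)=2\log(1+\beta)-\log(1+2\beta)$. Since $\nu(2s)\le4\nu(s)$,
\begin{align}\label{eq:g}
\E\sum_ig(\beta_i)=2\Psi(s)-\Psi(2s)=\sum_ig(sa_i)+O(\nu(s)).
\end{align}
We have $\beta g'(\beta)=2\beta^2/((1+\beta)(1+2\beta))$, so $g(2\beta)-g(\beta)\asymp\min\{1,\beta^2\}$. Comparing \eqref{eq:g} at $2s$ and at $s$ gives $d_2\lesssim\nu(s)$. Also $g(\beta)=\frac12\log(1+\beta^2)+O(\min\{1,\beta^2\})$, so \eqref{eq:g} remains true with $\frac12\log(1+\beta^2)$ in place of $g$ in its outer terms. Together with Lemma~\ref{lem:mi} and the first claim, this yields
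\[
\Phi=\frac12\sum_i\big[\log(1+\lambda_i)-a_i+\log(1+s^2a_i^2)\big]+O(\nu(s)).
\]
If $s^2b_i<1$, then $\lambda_i<2$ and the bracket is $O(s^2b_i)$. If $s^2b_i\ge1$, then $\lambda_i\le2s^2b_i$, and the bracket equals $\log(1+\lambda_i+s^2b_i)-a_i=\log(s^2b_i)+O(1)$. This proves the formula for $\Phi$.

\textit{The lower bound on $d_2$.} Let $x_i$ correspond to $y=a_i^2$ in \eqref{eq:scalar}, and take $w_i=x_i/a_i\le La_i$ in \eqref{eq:extra}. Then
\[
\sum_ia_i^2\le I(Y;X'|X)\le\tfrac12\tr\big(\diag(w)\E A\big)\le\tfrac L2\|A^*\|_F\|\E A\|_F .
\]
Thus $\|\E A\|_F\gtrsim\|A^*\|_F$ for every log-concave prior. Apply this to the prior of $\sqrt{1+s}\,Y$, and call its posterior covariance $A'$. We obtain
\[
\|\E A'\|_F^2\gtrsim\sum_i\min\{1,s^2\lambda_i^2\}\ge\nu(s).
\]
Given $X$, the best linear estimator of $Y$ from $\sqrt s\,Y+W'$ has error covariance $A(\Id+sA)^{-1}$. Hence $\E[B(\Id+B)^{-1}]\succeq\frac{s}{1+s}\E A'$. It follows that
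\[
d_2\ge\E\|B(\Id+B)^{-1}\|_F^2\ge\tfrac14\|\E A'\|_F^2\gtrsim\nu(s),
\]
which completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lc}]
\textit{Lower bound for $\theta\le1$.} Let $s=\theta^{-1/2}$ and $I(X;M)\le R^*(\theta)$. By \eqref{eq:Is} and Lemma~\ref{lem:spec}, $I_s\ge R^*(\theta)-C\nu(s)$. By \eqref{eq:Ds} with $\gamma=1/25$, we have $u^2D_u\ge d_2(u)/25\ge c\nu(s)$ for all $u\ge s$. So, for a large universal constant $L_1$,
\[
I_{L_1s}\ge I_s+c\,\nu(s)\log L_1\ge R^*(\theta)+\nu(s).
\]
Now \eqref{eq:converse} gives $\reg(M)\ge2\nu(s)/(L_1s)^2=2D^*(\theta)/L_1^2$.

\textit{Lower bound for $\theta>1$.} Since $R^*(\theta)\le R^*(1)$, the previous case gives $\reg(M)\gtrsim D^*(1)$. Let $S=\{i:\lambda_i>1\}$. Then $|S|\le2D^*(1)$ and $\sum_{i\notin S}b_i\le D^*(1)$. For $i\in S$, let $x_i$ correspond to $y=\lambda_i/\theta$ in \eqref{eq:scalar}. Let $X'$ be an observation of $Y_S$ with gains $x_i/\lambda_i\le L/\theta$. By Lemma~\ref{lem:mi} and \eqref{eq:scalar},
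\begin{align*}
R^*(\theta)+\sum_{i\in S}\min\{1,b_i/\theta\}\le I(Y;X')
&\le I(Y;M)+\frac{L}{2\theta}\,\mmse(Y_S|M)\\
&\le R^*(\theta)+\frac{L}{2\theta}\big(|S|+\reg(M)\big).
\end{align*}
Therefore $D^*(\theta)\lesssim D^*(1)+\reg(M)\lesssim\reg(M)$.

\textit{Upper bound for $k$-ary quantizers.} Suppose $\max\{\theta,\lambda_p\}\ge1$, so that $\lambda_i\le2\max\{b_i,\theta\}$ for all $i$. If $\lambda_i>2\theta$, quantize $\eta_i(X)$ with $k_i=\lfloor\sqrt{\lambda_i/(2\theta)}\rfloor$ levels. Such indices have $b_i\ge\lambda_i/2>\theta$, so $\sum_i\log k_i\le R^*(\theta)$. Since $\E\eta_i^4\le\E Y_i^4\lesssim\lambda_i^2$, Pierce's lemma \cite[Sec.~6]{GraLus} provides a scalar quantizer with error $O(\lambda_i/k_i^2)=O(\theta)$.

Discard the remaining coordinates. Each costs $\Var\eta_i=b_i+(A^*-\E A)_{ii}\le\lambda_i$. If $\lambda_p\ge1$, this is at most $2\min\{b_i,\theta\}$. If $\theta\ge1$, Lemma~\ref{lem:spec} bounds the total cost by $2D^*(\theta)+CD^*(1)$. In both cases the regret is $O(D^*(\theta))$.

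\textit{Upper bound in \eqref{eq:lc}.} For every $\theta_1>0$ there is a quantizer with
\begin{align}\label{eq:overhead}
H(q(X))\le R^*(\theta_1)+CN_1,\qquad\reg(q(X))\le C\theta_1N_1,\qquad N_1\deq1+D^*(\theta_1)/\theta_1 .
\end{align}
For $\theta_1\ge1$, use the quantizer just constructed. For $\theta_1<1$, use Theorem~\ref{thm:free} and Lemma~\ref{lem:spec}. We absorb the overhead $CN_1$ by raising the water level.

Let $D=D^*(\theta)$ and $m=|\{i:b_i>4\theta\}|$. Then $m\theta\le D$ and $\sum_{i>m}b_i\le4D$. If $m\ge1$, put $\theta_1=L_2D/m$, where $L_2\ge4$ is a universal constant to be chosen. If $m=0$ or $b_1<\theta_1$, then $\sum_ib_i\le(L_2+4)D$. In that case the constant quantizer has regret $\sum_ib_i+\tr(A^*-\E A)\lesssim D$, as required.

Otherwise, let $z_i=\min\{1,b_i/\theta_1\}$, so that $z_1=1$. Since $\theta_1\ge L_2\theta$,
\[
N_1\le\sum_{i\le m}\Big(2z_i+\frac4{L_2}\Big),\qquad
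R^*(\theta)-R^*(\theta_1)\ge\sum_{i\le m}\tfrac12\log\max\{4,L_2z_i\}.
\]
Choose $L_2$ so large that $\frac12\log\max\{4,L_2z\}\ge C(2z+4/L_2)$ for all $z\in[0,1]$. This is possible because the term $4$ suffices when $z\le(\log2)/(4C)$, and the term $L_2z$ suffices for the remaining $z$. The quantizer in \eqref{eq:overhead} then has entropy at most $R^*(\theta)$ and regret at most $3Cm\theta_1=3CL_2D$.
\end{IEEEproof}

\end{document}
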